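\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\wid}{\operatorname{wd}}

\title{Causal Lifting without Graph Symmetries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal lifting identifies the outcome of an intervention on a pair of nodes from interventions on pairs symmetric to it. Most large graphs have no symmetries, and on them it transfers nothing from one pair to another. We show that symmetry of the causal mechanism is enough, provided the mechanism is stable: with the exogenous noise held fixed, no network has more than $s$ nodes whose individual removal changes the outcome. Up to constants, this is the same as tolerating the random loss of a $1/s$ fraction of the nodes. It presupposes no locality, no functional form and no model of the graph.

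We prove that the link probabilities of all such mechanisms are linear in one pairwise embedding whose dimension does not depend on the graph. As a result, $2^{O(s^2)}$ interventions suffice for causal link prediction to any fixed accuracy, on every graph of every size, and the order of the exponent is optimal. When the counterfactual refers to the current graph, the bound holds under arbitrary interference through the graph. We also prove a structure theorem: every such mechanism is decided by a zero-sum game between sets of boundedly many nodes. It follows that lifting extends from automorphism orbits to Weisfeiler--Leman classes of bounded order.
\end{abstract}

\section{Introduction}

Georg Simmel observed in 1908 that a tie between two people changes its nature when a third party is present~\cite{simmel}. Much of link prediction descends from this remark. Two users connect because they share a friend, and a customer buys a product because of what similar customers bought. Link formation of this kind is \emph{path-dependent}, since existing links cause new ones. This makes experiments hard to interpret. Every pair of nodes sees a different network around it, and each successful recommendation alters the network in which the next one is made.

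Cotta, Bevilacqua, Ahmed and Ribeiro~\cite{cotta} approached this problem through \emph{causal lifting}. If the mechanism ignores node identifiers, then two pairs related by an automorphism of the graph respond to an intervention in the same way. They also noted the limit of this argument. Almost all large graphs have no nontrivial automorphism~\cite{er}, and then every pair is alone in its orbit. Their practical method relies on an embedding to generalize from one orbit to another. Their experiments support this step, but their theorems do not say when it succeeds or how many interventions it takes.

We answer this by counting Simmel's third parties. Call a node \emph{pivotal} if removing it from the network would change the outcome. Suppose, for example, that a recommendation succeeds exactly when the two users share a friend. Their common friend is pivotal if there is only one, and otherwise nobody is. If at most $s$ nodes are ever pivotal, then the outcome in a large graph is the majority of the outcomes in the graphs with one node removed. Repeating this step, it is determined by the outcomes in subgraphs with at most $2s+2$ nodes. These fall into boundedly many isomorphism classes. Isomorphisms between small subgraphs can therefore replace automorphisms, and every large graph has them in abundance.

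\paragraph{Task setup.}
We observe a graph, intervene on a pair of nodes, and see whether a link forms. Following~\cite{cotta}, we call this intervention a \emph{probe}. After some probes, we want to predict what a probe of a different pair would have produced.

\paragraph{Contributions.}
We show that a bound on the number of pivotal nodes makes this task solvable with a number of probes that does not depend on the graph. We also determine the structure of the mechanisms that obey such a bound, and deduce which graph embeddings represent them.

\subsection*{Causal Link Prediction on an Evolving Graph}

A graph $G$ has a finite node set $V$ of size $n$ and an adjacency array in $\mathbb A^{V\times V}$. The alphabet $\mathbb A$ is finite, and the diagonal holds node attributes. A \emph{rooted graph} is a triple $x=(G,i,j)$ with distinct $i,j\in V$. We write $p(x)$ for the probability that a probe of $(i,j)$ in $G$ creates a link.

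At each time $m=1,\dots,M$ we observe a graph $G_m$. A policy $\mu_m$ draws a pair $(I_m,J_m)$, and we probe it and see $Y_m\in\{0,1\}$. Both $G_m$ and $\mu_m$ may depend on the past in any way. The counterfactual query asks what would have happened had we probed another draw $(I'_m,J'_m)\sim\mu_m$ instead. A predictor $\hat p_m$ built from the earlier probes has error
\begin{equation}\label{eq:err}
\operatorname{err}_m=\E\big(\hat p_m(x'_m)-p(x'_m)\big)^2,\qquad x'_m=(G_m,I'_m,J'_m).
\end{equation}
The probes are \emph{non-interfering} if each behaves as though it were made on the initial graph. This is the setting of~\cite{cotta}, and it amounts to $G_m=G_1$.

\paragraph{Challenges.}
\begin{enumerate}[leftmargin=*]
\item In an asymmetric graph, invariance alone leaves all $n(n-1)$ values $p(G,i,j)$ unrelated.
\item Under path dependence, one probe can change the response of every other pair.
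\item The embeddings shown to be unbiased in~\cite{cotta} separate all orbits, which is as hard as graph isomorphism.
\end{enumerate}

\paragraph{Outline of contributions.}
\begin{enumerate}[label=\Alph*.,leftmargin=*]
\item We prove that three properties are equivalent: having few pivotal nodes, tolerating randomly missing nodes, and being decided by a game between small sets of nodes (Theorem~\ref{thm:char}). This result concerns arbitrary Boolean functions.
\item We construct a finite lifting that is valid on all graphs (Theorem~\ref{thm:lift}), and we learn it from a constant number of possibly interfering probes (Theorem~\ref{thm:learn}).
\item We show that the dependence on $s$ is of the right order, and that bounding only the expected number of pivotal nodes leaves the task as hard as before (Theorem~\ref{thm:lower}).
\item We show that embeddings of bounded order and logarithmic depth are unbiased (Theorem~\ref{thm:wl}).
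\end{enumerate}

\section{Existing Literature}

\paragraph{Associational link prediction.}
Srinivasan and Ribeiro~\cite{sr} established the need for joint representations of node pairs. Generalization bounds for graph neural networks have been obtained from norms of weights~\cite{garg}, compactness of graphon spaces~\cite{levie}, covering numbers~\cite{vsm} and latent position models~\cite{kv}. Some are independent of $n$. They start from a chosen class of predictors, and do not show that a causal mechanism belongs to it. We derive the class from invariance and stability of the mechanism.

\paragraph{Causal inference on networks.}
Information is usually pooled across units through a known exposure mapping~\cite{as}, through interference that decays with distance~\cite{leung}, or through continuity in the local neighborhood of a unit~\cite{agt}. The last approach is the closest to ours, because it also compares rooted graphs up to isomorphism. Path dependence in link formation has also been identified in parametric models~\cite{dgs}. In our setting the pivotal nodes may lie at any distance, degrees are unrestricted, and no functional form is given.

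\paragraph{Sensitivity of Boolean functions.}
\emph{Two-sided sensitivity.} Gopalan, Nisan, Servedio, Talwar and Wigderson~\cite{gnstw} showed that majority votes reconstruct a function of sensitivity $s$ from a Hamming ball of radius $2s$. Theorem~\ref{thm:lift} is a short application of their argument. It uses two further facts: only deletions are needed, and isomorphism invariance removes the dependence on $n$. Huang's theorem~\cite{huang} implies that functions of low sensitivity have small certificates.

\emph{One-sided sensitivity.} After exchanging zeros and ones, our parameter is the monotone sensitivity studied in~\cite{bjkm}, following~\cite{klmy}. Here small certificates need not exist, and Theorem~\ref{thm:char} supplies a substitute. Properties that do have such certificates appear in logic as those preserved under substructures modulo a bounded core~\cite{sankaran}. Averaged deletion sensitivity is studied in~\cite{vy}. Friedgut's theorem~\cite{friedgut} also turns symmetry and low influence into small subgraphs, but it is an approximation for monotone properties of a random graph. Our proof uses the sharp threshold principle of Friedgut and Bourgain, in the form due to Keevash, Lifshitz, Long and Minzer~\cite{kllm}, and the idea of a stable lottery from committee selection~\cite{cjmw}.

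\section{Pivotal Width}

We begin with a notion that does not involve graphs. Let $S$ be a finite set of units and let $\phi:2^S\to\{0,1\}$. We read $\phi(T)$ as the outcome when exactly the units in $T$ are present.

\begin{definition}[Width]
A unit $v\in T$ is \emph{pivotal at $T$} if $\phi(T\setminus\{v\})\ne\phi(T)$. The \emph{width} of $\phi$ is the largest number of pivotal units at any $T\subseteq S$.
\end{definition}

The pivotal units may change with $T$, and any number of absent units may be able to change the outcome by arriving. The next property is a natural one to require when the observed network may be missing some of its nodes.

\begin{definition}[Tolerance]
For $0<\epsilon<1$, the function $\phi$ is \emph{$\epsilon$-tolerant} if $P(\phi(T')\ne\phi(T))\le1/3$ for every $T\subseteq S$, where $T'$ omits each unit of $T$ independently with probability $\epsilon$.
\end{definition}

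The third property says that a small random sample of evidence establishes the true outcome against any equally small counter-evidence.

\begin{definition}[Debate]
The function $\phi$ has \emph{debates of size $r$} if for every $T\subseteq S$ there is a random set $R\subseteq T$, always of size at most $r$, such that
\[
P\big(\phi(R\cup K)=\phi(T)\big)\ge 9/10\qquad\text{for every fixed }K\subseteq T\text{ with }|K|\le r .
\]
\end{definition}

\begin{theorem}[Structure of bounded width]\label{thm:char}
For every integer $s\ge1$ there is an integer $r(s)$ such that the following hold for every finite $S$ and every $\phi:2^S\to\{0,1\}$.
\begin{enumerate}[label=\roman*.,leftmargin=*]
\item If $\phi$ has width at most $s$, it is $1/(4s)$-tolerant. If $\phi$ is $\epsilon$-tolerant, it has width at most $2/\epsilon$.
\item If $\phi$ has width at most $s$, it has debates of size $r(s)$. If $\phi$ has debates of size $r$, it has width at most $5r/4$.
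\end{enumerate}
\end{theorem}

The evidence $R$ must be allowed to be random. Let $S$ be a tournament, and let $\phi(T)=1$ when some member of $T$ beats all the others. If there is such a winner, only the winner can be pivotal. If there is none, each pivotal unit is the sole victor over some member with exactly one loss, and at most three members have one loss. So the width is at most $3$. A large random tournament, however, has $\phi(S)=0$ with high probability, while every bounded set $R$ is beaten by some $v$, which gives $\phi(R\cup\{v\})=1$.

The main work in the proof (Appendix~\ref{app:char}) is the construction of debates. A fixed point argument gives a distribution over small sets such that no small set is likely to change the outcome on a union of samples. We then show that this stability improves rapidly as more samples are drawn. The outcome on a bounded sample must therefore usually equal its limit, and the limit is $\phi(S)$.

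\section{Finite Lifting for Link Prediction}

\subsection{A family of causal mechanisms for graphs}

The \emph{third parties} of $x=(G,i,j)$ are $S(x)=V\setminus\{i,j\}$. For $T\subseteq S(x)$, let $x[T]$ be the rooted graph induced on $T\cup\{i,j\}$. A \emph{rule} is a map $f$ from rooted graphs to $\{0,1\}$ that is invariant under isomorphisms preserving the ordered pair of roots. Its width at $x$, written $\wid(f,x)$, is the width of $T\mapsto f(x[T])$ on subsets of $S(x)$.

\begin{assumption}[Invariant mechanism]\label{ass:inv}
The outcome of a probe of $x$ is $Y=f_U(x\otimes Z)$. The exogenous variable $U$ has an arbitrary unknown law that does not depend on $x$, and each $f_u$ is an unknown rule. The array $Z\in\mathbb B^{V\times V}$ is independent of $U$, has a finite alphabet, and has a known law invariant under permutations of $V$. The rooted graph $x\otimes Z$ carries both arrays, over the alphabet $\mathbb A\times\mathbb B$.
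\end{assumption}

We call a mechanism \emph{basic} if it has no $Z$. The four invariances of~\cite{cotta} lead to this form, as shown in the proof of their Theorem~2. The array $Z$ additionally allows noise attached to individual nodes and pairs.

\begin{assumption}[Fresh exogenous variables]\label{ass:fresh}
All probes, factual or counterfactual, use the same mechanism. Each has its own draw of $(U,Z)$, independent of the past and of the other draws given its rooted graph.
\end{assumption}

This corresponds to the i.i.d.\ condition of~\cite[Proposition~1]{cotta}. Under it, $p(x'_m)$ is the answer to the counterfactual query. Width enters our bounds through the tail probability
\[
\delta_s(x)=P\big(\wid(f_U,x\otimes Z)>s\big).
\]
The following examples show its scope.

\emph{Rules with exceptions.} Take an ordered list of rooted patterns, each with at most $s$ third parties and a prescribed outcome. Return the outcome of the first pattern that occurs as some $x[T]$, or a default if none does. Only the nodes of one fixed occurrence can be pivotal, so the width is at most $s$. This covers triadic closure and kinship rules in knowledge bases. The rule ``at least $U$ common neighbors'' realizes any nondecreasing function of the number of common neighbors as a link probability, with $\delta_s\le P(s<U<\infty)$.

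\emph{Sampling mechanisms.} Let $Z$ encode $s$ independent random orders of the nodes, using $s$ bits per pair. At step $t$, select the first node in the $t$th order that has a prescribed relation to the roots and to the nodes already selected. Let the outcome depend on the subgraph induced by the roots and the selected nodes. Removing an unselected node changes nothing, so $\delta_s=0$. With $s=1$, the link probability can be the Jaccard coefficient (by min-hashing~\cite{broder}) or $\deg(j)/n$. With $s$ steps, it can be the probability that a random walk from $i$ ends at $j$.

\emph{Local mechanisms in sparse graphs.} If a rule depends only on a ball of fixed radius around the roots, its width at $x$ is at most the size of that ball in $x$.

\subsection{One finite embedding lifts all mechanisms of bounded width}

Fix $s\ge1$ and let $q=|\mathbb A||\mathbb B|\ge2$. Let $D$ be the number of isomorphism classes of rooted graphs over $\mathbb A\times\mathbb B$ with at most $2s$ third parties. Then
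\[
D\le 2q^{(2s+2)^2}.
\]
The \emph{seed} of a rule is its restriction to these classes, an element of $\Theta=\{0,1\}^D$.

\begin{definition}[Decoder]
A \emph{decoder} is a family $(\gamma_\theta)_{\theta\in\Theta}$ of maps from rooted graphs to $\{0,1\}$ such that $\gamma_\theta(x)=f(x)$ whenever $f$ is a rule with seed $\theta$ and $\wid(f,x)\le s$. Its pairwise embedding is
\[
\Gamma(x)=\big(\E_Z\,\gamma_\theta(x\otimes Z)\big)_{\theta\in\Theta}\in[0,1]^\Theta .
\]
\end{definition}

\begin{theorem}[Finite lifting]\label{thm:lift}
\leavevmode
\begin{enumerate}[label=\roman*.,leftmargin=*]
\item There is a decoder whose maps are rules. There is also a decoder whose maps can each be evaluated with $O(sn^{2s+1})$ table lookups.
\item For every mechanism satisfying Assumption~\ref{ass:inv}, there is a probability vector $w$ on $\Theta$ such that, for every decoder and every rooted graph $x$ of any size,
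\[
|p(x)-\langle w,\Gamma(x)\rangle|\le\delta_s(x).
\]
\end{enumerate}
\end{theorem}

For basic mechanisms, $\Gamma$ takes finitely many values. The node pairs of all graphs thus fall into finitely many classes, and every basic mechanism with $\delta_s=0$ treats the members of a class alike.

\subsection{Lifting with multiple interfering probes}

We learn $w$ by exponentiated gradient descent~\cite{kw}. Start with the uniform vector $w_1$, put $x_m=(G_m,I_m,J_m)$ and $\eta=\sqrt{2D\ln2/M}$, and set
\begin{equation}\label{eq:eg}
\hat p_m=\langle w_m,\Gamma(\cdot)\rangle,\qquad
w_{m+1,\theta}\propto w_{m,\theta}\exp\!\big(-2\eta\,(\hat p_m(x_m)-Y_m)\,\Gamma(x_m)_\theta\big).
\end{equation}

\begin{theorem}[A constant number of probes]\label{thm:learn}
Suppose Assumptions~\ref{ass:inv} and~\ref{ass:fresh} hold. The graphs $G_m$ and policies $\mu_m$ may depend on the past in any way.
\begin{enumerate}[label=\roman*.,leftmargin=*]
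\item The predictors in \eqref{eq:eg} satisfy
\[
\frac1M\sum_{m=1}^M\operatorname{err}_m\le\sqrt{\frac{2D}{M}}+\frac1M\sum_{m=1}^M\E\,\delta_s(x_m)^2 .
\]
\item If the mechanism is a single basic rule with width at most $s$ at every $x_m$, there is a predictor that mispredicts at most $D$ outcomes in total, however large $M$ is.
\end{enumerate}
\end{theorem}

Averaging the predictors and using convexity answers the query posed in~\cite{cotta}.

\begin{corollary}[Non-interfering probes]\label{cor}
On any graph $G$ and under any policy $\mu$, a total of $M=\lceil2D/\epsilon^2\rceil$ non-interfering probes yields a predictor with expected squared error at most $\epsilon+\E_\mu\delta_s^2$.
\end{corollary}

\paragraph{Theorem~\ref{thm:learn} in practice.}
Under interference, the query must refer to the current graph. To see why, start from an empty graph. Let a probe succeed with probability $\beta$ if there are no links, and with certainty otherwise. This mechanism has width $2$. Only the time of the first success carries information about $\beta$, so no number of probes estimates the initial response consistently.

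The theorem also separates path dependence from innate factors, the two explanations contrasted in~\cite{cotta}. Suppose each of $n$ nodes has a fixed hidden type with $c$ possible values. Enlarge the alphabet, and index the weights by a seed together with an assignment of types. The same proof gives (i) with $D+n\log_2c$ in place of $D$. Order $n$ is needed already when the outcome is the binary type of $i$. Thus innate factors cost linearly many probes, while path dependence of bounded width costs a constant number.

\subsection{The conditions of finite lifting are tight}

Call a family of mechanisms \emph{$N$-hard on $G$} if there is a policy with the following property. Every learner that makes at most $N/2$ non-interfering probes, even at pairs of its own choosing, has expected squared error at least $1/12$ under that policy for some mechanism in the family.

\begin{theorem}[Lower bounds]\label{thm:lower}
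There is $c>0$ such that, for all large $n$, each of the following families is $N$-hard on some simple graph with $n$ nodes.
\begin{enumerate}[label=\roman*.,leftmargin=*]
\item Single basic rules of width at most $s$ everywhere, where $4\le s\le n/2$, with $N\ge c\min\{2^{cs^2},n^2/s^2\}$.
\item Basic mechanisms whose expected number of pivotal nodes is at most $100$ in every rooted graph, with $N=n(n-1)$.
\item Invariant mechanisms of width $1$ in which $Z$ is replaced by an independent uniform real number at each node, with $N\ge c\log n$.
\end{enumerate}
\end{theorem}

For a fixed alphabet and a small fixed error, the worst-case number of probes over all graphs is therefore $2^{\Theta(s^2)}$. Part (ii) shows that the tail of the width cannot be replaced by the mean number of pivotal nodes. Part (iii) shows that a bound independent of $n$ requires some restriction on $Z$.

\section{Graph Embeddings for Causal Link Prediction}

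Theorem~\ref{thm:lift} does not say whether a standard architecture can compute $\Gamma$. Its invariant decoder recurses through all induced subgraphs, and its fast decoder processes the nodes in an arbitrary order. Theorem~\ref{thm:char} settles this question.

\subsection{Bounded order and logarithmic depth suffice}

We use the version of Weisfeiler--Leman refinement that underlies higher-order graph neural networks~\cite{morris}.

\begin{definition}[Pairwise colors of order $k$]
Given $x=(G,i,j)$, color each $v\in V^k$ by the equalities and attributes among $(i,j,v_1,\dots,v_k)$. In each round, append to the color of $v$, for each position, the multiset of colors of the $n$ tuples obtained by replacing the entry at that position. Let $\chi_{k,t}(x)$ be the color of $(i,\dots,i)$ after $t$ rounds.
\end{definition}

\begin{theorem}[Lifting over color classes]\label{thm:wl}
Let $k=2r(s)$. There are a decoder and a number of rounds $t=O(k^2\log n)$ such that, on rooted graphs with $n$ nodes, every $\gamma_\theta(x)$ is a function of $\chi_{k,t}(x)$. Consequently, for every basic mechanism and all $x,x'$ with $n$ nodes,
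\[
\chi_{k,t}(x)=\chi_{k,t}(x')\quad\Longrightarrow\quad P\big(f_U(x)\ne f_U(x')\big)\le\delta_s(x)+\delta_s(x').
\]
\end{theorem}

The decoder is an explicit network on $k$-tuples. It alternates pointwise operations with sums over one index, and its layers play the debate of Theorem~\ref{thm:char}. For mechanisms of bounded width, it can replace the most-expressive embeddings of~\cite{cotta} without introducing bias. In graph-theoretic terms, every isomorphism-invariant property with boundedly many critical vertices has bounded Weisfeiler--Leman dimension, with no prior assumption of definability.

\subsection{The order must grow with the width}

For every $k$, Cai, F\"urer and Immerman~\cite{cfi} give non-isomorphic graphs $H,H'$ with equally many, $O(k)$, nodes that order $k$ refinement does not distinguish. Add two isolated roots to each. The rule ``the third parties contain an induced copy of $H$'' has width $O(k)$ and separates them. Theorem~\ref{thm:wl} therefore requires $k=\Omega(s)$.

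\section{Conclusions}

Causal lifting does not need a symmetric graph. An invariant mechanism with few pivotal nodes is determined by its behavior on finitely many small graphs. This gives a number of probes independent of the network, a guarantee that survives interference, and an unbiased embedding of bounded order. It also gives a condition under which the generalization across orbits used in~\cite{cotta} provably occurs.

\appendix

\section{Notation and Background}

\paragraph{Orthogonal decomposition.}
Let $\Omega$ be a finite probability space. For a function $g$ on $\Omega^t$ with values in a real Hilbert space, let $\E_a$ average over coordinate $a$. Define
\[
g_I=\prod_{a\in I}(1-\E_a)\prod_{a\notin I}\E_a\,g,\qquad
L_Jg=\prod_{a\in J}(1-\E_a)\,g=\sum_{I\supseteq J}g_I .
\]
The functions $g_I$ are orthogonal and sum to $g$~\cite[Chapter~8]{odonnell}. Those with $I\supseteq J$ remain orthogonal after the coordinates $X_J$ are fixed.

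Let $h$ be real and symmetric on $\Omega^m$, and put $W_\ell=\sum_{|I|=\ell}\E h_I^2$. For $t\ge m$, let $Q$ be the average of $h$ over all $m$-element subsamples of $t$ independent samples. Each set of $\ell$ indices lies in a fraction $\binom m\ell/\binom t\ell$ of the subsamples. Orthogonality gives Hoeffding's formula
\begin{equation}\label{eq:ustat}
\E Q^2=\sum_{\ell=0}^m\frac{\binom m\ell}{\binom t\ell}W_\ell\le\sum_{\ell=0}^m(m/t)^\ell W_\ell .
\end{equation}

\paragraph{Exponential weights.}
Let $\ell_1,\dots,\ell_M\in\mathbb R^N$, with the entries of each vector lying in an interval of length $L$. Start from uniform $w_1$ and put $w_{m+1,a}\propto w_{m,a}e^{-\eta\ell_{m,a}}$, where $\eta=L^{-1}\sqrt{8\ln N/M}$. Then every probability vector $w$ satisfies~\cite[Theorem~2.2]{cbl}
\begin{equation}\label{eq:hedge}
\sum_{m=1}^M\langle w_m-w,\ell_m\rangle\le L\sqrt{(M\ln N)/2}.
\end{equation}
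This holds for every sequence, including one chosen adaptively.

\section{Pivotal Width}\label{app:char}

\subsection{Proof of Theorem~\ref{thm:char}(i) and the converse in (ii)}

Suppose the width is at most $s$, and let $\epsilon=1/(4s)$. Delete each unit of $T$ at an independent exponential time of rate one, stopping at time $-\ln(1-\epsilon)$. The value of $\phi$ changes at rate at most $s$. The probability of any change is at most $-s\ln(1-\epsilon)\le s\epsilon/(1-\epsilon)\le1/3$.

Suppose $\phi$ is $\epsilon$-tolerant. Let $F$ indicate that $\phi(T')\ne\phi(T)$, and let $\xi_v$ indicate that $v$ is omitted. Then $\E F\le1/3$, so $\operatorname{Var}F\le2/9$. If $v$ is pivotal at $T$, tolerance at $T\setminus\{v\}$ gives $\E[F\mid\xi_v=1]\ge2/3$. Hence $\operatorname{Cov}(F,\xi_v)\ge\epsilon/3$. The $\xi_v$ are independent with variance at most $\epsilon$. By Bessel's inequality, each pivotal unit contributes at least $\epsilon/9$ to $\operatorname{Var}F$, so there are at most $2/\epsilon$ of them.

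Suppose $\phi$ has debates of size $r$, and let $v$ be pivotal at $T$. Take independent evidence $R$ for $T$ and $R'$ for $T\setminus\{v\}$. Conditioning on $R'$ gives $P(\phi(R\cup R')=\phi(T))\ge9/10$. Conditioning on $R$ gives $P(\phi(R\cup R')=\phi(T),\,v\notin R)\le1/10$. Thus $P(v\in R)\ge4/5$. Since $|R|\le r$, there are at most $5r/4$ such units. \qed

\subsection{Proof of Theorem~\ref{thm:char}(ii): constructing debates}

Restricting $\phi$ to the subsets of $T$ does not increase its width, so we may assume $T=S$. Let $\cK$ be the family of subsets of $S$ of size at most $s$, and put $b=(s+1)^{2s}$. A set of size $t$ contains at most $(t+1)^s$ members of $\cK$.

\begin{lemma}[Shrinking]\label{lem:shrink}
For all $R,B\subseteq S$, some $K\in\cK$ with $K\subseteq B$ satisfies $\phi(R\cup K)=\phi(R\cup B)$.
\end{lemma}
\begin{proof}
Take a minimal $K\subseteq B\setminus R$ satisfying the equality. All its members are pivotal at $R\cup K$.
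\end{proof}

The next lemma is a one-sided counterpart of the bound on small sensitive blocks in~\cite{kk}.

\begin{lemma}[Few pivotal sets]\label{lem:block}
Let $K\subseteq S$ and $X_1,\dots,X_t\in\cK$. At most $b$ of the sets $X_a$ change $\phi(K\cup X_1\cup\dots\cup X_t)$ when individually omitted from the union.
\end{lemma}
\begin{proof}
Let $b_\ell$ be the maximum, over $T\subseteq S$, of the number of pairwise disjoint sets $B\subseteq T$ with $|B|\le\ell$ and $\phi(T\setminus B)\ne\phi(T)$. Omitting $X_a$ deletes the units covered only by $X_a$. These sets of units are disjoint and have size at most $s$, so it suffices to prove $b_s\le b$. We have $b_0=0$, and we claim that
\[
b_\ell\le(s+1)^2b_{\ell-1}+s .
\]
By induction this gives $b_\ell\le(s+1)^{2\ell}-1$.

Let $B_1,\dots,B_N$ be such sets at $T$, with $N>s$. Choose $v_a\in B_a$ and put $B'_a=B_a\setminus\{v_a\}$. Draw distinct indices $a_0,\dots,a_s$ uniformly, and let $T^*=T\setminus\bigcup_hB'_{a_h}$. Remove the chosen sets $B'_{a_h}$ one at a time. At each step at least $N-s$ indices are unused, and at most $b_{\ell-1}$ of them would change the current value. Therefore
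\[
P\big(\phi(T^*)\ne\phi(T)\big)\le\frac{(s+1)b_{\ell-1}}{N-s}.
\]
For each $h$, condition on $a_h$ and apply the same argument starting from $T\setminus B_{a_h}$. This gives
\[
P\big(\phi(T^*\setminus\{v_{a_h}\})\ne\phi(T\setminus B_{a_h})\big)\le\frac{s\,b_{\ell-1}}{N-s}.
\]
If none of these $s+2$ events occurred, $T^*$ would have $s+1$ pivotal units. Their probabilities thus sum to at least one, so $N-s\le(s+1)^2b_{\ell-1}$.
\end{proof}

For a distribution $\lambda$ on $\cK$, let $X_1,X_2,\dots$ be independent samples from $\lambda$, and define
\[
R_t=X_1\cup\dots\cup X_t,\qquad
\alpha_t=\max_{K\in\cK}P\big(\phi(R_t\cup K)\ne\phi(R_t)\big).
\]

\begin{lemma}[A stable lottery]\label{lem:fixed}
For every $m\ge1$, some $\lambda$ has $\alpha_m\le b/(m+1)$.
\end{lemma}
\begin{proof}
The function $g_K(\lambda)=P(\phi(R_m\cup K)\ne\phi(R_m))$ is continuous in $\lambda$. Map $\lambda$ to the set of distributions supported on the maximizers of $K\mapsto g_K(\lambda)$. This correspondence on a simplex has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point. At that point,
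\[
\alpha_m=\sum_K\lambda(K)g_K(\lambda)=P\big(\phi(R_{m+1})\ne\phi(R_m)\big).
\]
The samples are exchangeable, so Lemma~\ref{lem:block} bounds the last probability by $b/(m+1)$.
\end{proof}

This lottery is only known to resist sets much smaller than $R_m$, and we have not yet related its outcome to $\phi(S)$. To address both points we use a form of the global hypercontractive inequality of~\cite{kllm}. We include a proof of the version we need.

\begin{lemma}[Low-degree weight]\label{lem:hyper}
Let $h:\Omega^t\to\{0,1\}$ satisfy $\E[h\mid X_J]\le\beta$ whenever $|J|\le d$. Then $W:=\sum_{|I|\le d}\E h_I^2\le6^d\beta^{4/3}$.
\end{lemma}
\begin{proof}
Write $\mathsf Tg=\sum_I2^{-|I|}g_I$. We first show that every Hilbert-valued $g$ satisfies
\begin{equation}\label{eq:hc}
\E|\mathsf Tg|^4\le\sum_J\E\Big(\E\big[\,|L_Jg|^2\,\big|\,X_J\big]\Big)^2 .
\end{equation}
For $t=1$, write $g=\mu+e$ with $\mu=\E g$. Expanding, and then using $2|\mu||e|^3\le|\mu|^2|e|^2+|e|^4$, gives
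\[
\E|\mu+e/2|^4\le|\mu|^4+\tfrac32|\mu|^2\E|e|^2+\tfrac12|\mu|\,\E|e|^3+\tfrac1{16}\E|e|^4
\le(\E|g|^2)^2+\E|e|^4 .
\]
For $t>1$, let $\mathsf T'$ act on the first $t-1$ coordinates. The case $t=1$, applied in the last coordinate, gives
\[
\E|\mathsf Tg|^4\le\E\big(\E_t|\mathsf T'g|^2\big)^2+\E|\mathsf T'L_{\{t\}}g|^4 .
\]
Apply induction to the first term, regarding $g$ as a function of $t-1$ coordinates whose values are square-integrable functions of the last. This yields the terms of \eqref{eq:hc} with $t\notin J$. Apply induction to the second term with $X_t$ fixed. This yields the terms with $t\in J$.

Now take $g=\sum_{|I|\le d}2^{|I|}h_I$. We have $L_Jg=0$ for $|J|>d$. For $|J|\le d$, the function $L_Jh$ is a signed sum of $2^{|J|}$ functions with values in $[0,1]$, each with conditional mean at most $\beta$ given $X_J$. Conditional orthogonality gives
\[
\E[(L_Jg)^2\mid X_J]\le4^d\,\E[(L_Jh)^2\mid X_J]\le16^d\beta .
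\]
Also $\sum_J\E(L_Jg)^2=\sum_{|I|\le d}8^{|I|}\E h_I^2\le8^dW$. Hence \eqref{eq:hc} gives $\E(\mathsf Tg)^4\le128^d\beta W$. By H\"older's inequality,
\[
W=\E[h\,\mathsf Tg]\le\beta^{3/4}(128^d\beta W)^{1/4}.
\]
Thus $W^3\le128^d\beta^4$, and $128<6^3$.
\end{proof}

\begin{lemma}[Stability improves itself]\label{lem:decay}
Let $\kappa=4^{-s-2}$. There are an integer $d$ and a number $\alpha_*>0$, depending only on $s$, with the following property. For every $\lambda$, if $m\ge d$ and $\alpha_m\le\alpha_*$, then
\[
\alpha_t\le\kappa\,\alpha_m\qquad\text{for all }4m\le t\le16m .
\]
\end{lemma}
\begin{proof}
Let $d\ge4b$, to be fixed below, and put $C=(ds+s+1)^s$ and $m'=m+d$. Then $2\le t/m'\le16$. Fix $K\in\cK$. For any finite list of members of $\cK$ with union $R$, let $h$ indicate that $\phi(R\cup K)\ne\phi(R)$. By two applications of Lemma~\ref{lem:block}, at most $2b$ entries of any list change $h$ when omitted.

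First consider $h$ on $m'$ independent samples. Fix $d$ of them, with union $B$, and let $R$ be the union of the other $m$. If $h=1$, then at least one of $\phi(R\cup B\cup K)$ and $\phi(R\cup B)$ differs from $\phi(R)$. By Lemma~\ref{lem:shrink}, some $K'\in\cK$ inside $B\cup K$ then satisfies $\phi(R\cup K')\ne\phi(R)$. There are at most $C$ choices of $K'$. The conditional mean of $h$ is therefore at most $\beta=C\alpha_m$. By averaging, the same holds when fewer than $d$ samples are fixed.

Let $Q$ be the average of $h$ over the $m'$-element subsamples of $X_1,\dots,X_t$. By \eqref{eq:ustat}, Lemma~\ref{lem:hyper} and $\sum_\ell W_\ell=\E h\le\beta$,
\[
\E Q^2\le6^d\beta^{4/3}+2^{-d}\beta .
\]

Next suppose $h(X_1,\dots,X_t)=1$. Omit uniformly random entries, one at a time, until $m'$ remain. A step from a list of length $\ell$ changes $h$ with probability at most $2b/\ell\le1/2$. Since $1-y\ge e^{-2y}$ on $[0,1/2]$,
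\[
Q\ge\prod_{\ell=m'+1}^t(1-2b/\ell)\ge(m'/t)^{4b}\ge16^{-4b}.
\]
Apply Markov's inequality to $Q^2$ and maximize over $K$. We obtain
\[
\alpha_t\le16^{8b}\,C\,\big(6^d(C\alpha_m)^{1/3}+2^{-d}\big)\,\alpha_m .
\]
As $C$ is polynomial in $d$, we can choose $d$ with $16^{8b}C2^{-d}\le\kappa/2$. Then choose $\alpha_*$ with $16^{8b}C6^d(C\alpha_*)^{1/3}=\kappa/2$.
\end{proof}

\begin{proof}[Completion of the proof]
Let $m_0=\lceil\max\{d,b/\alpha_*\}\rceil$, and take $\lambda$ from Lemma~\ref{lem:fixed} with $m=m_0$. Then $\alpha_{m_0}\le\alpha_*$. Applying Lemma~\ref{lem:decay} successively at $m_0,4m_0,16m_0,\dots$ gives
\begin{equation}\label{eq:decay}
\alpha_t\le\kappa^\ell\qquad\text{for }\ell\ge1\text{ and }4^\ell m_0\le t\le4^{\ell+1}m_0 .
\end{equation}
Almost surely, $R_t$ eventually equals the union $R_\infty$ of the sets in the support of $\lambda$. Since $\alpha_t\to0$, we have $\phi(R_\infty\cup K)=\phi(R_\infty)$ for every $K\in\cK$. Lemma~\ref{lem:shrink} with $B=S$ now gives $\phi(R_\infty)=\phi(S)$.

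Let $t=4^\ell m_0$ and $r=st$, so that $|R_t|\le r$. For every $t'$ we have $P(\phi(R_{t'+1})\ne\phi(R_{t'}))\le\alpha_{t'}$. Hence \eqref{eq:decay} yields
\[
P\big(\phi(R_t)\ne\phi(S)\big)\le\sum_{t'\ge t}\alpha_{t'}\le3m_0\sum_{\ell'\ge\ell}(4\kappa)^{\ell'}\le4m_0\,4^{-\ell}.
\]
For any $K\subseteq S$ with $|K|\le r$, Lemma~\ref{lem:shrink} and a union bound give
\[
P\big(\phi(R_t\cup K)\ne\phi(R_t)\big)\le(r+1)^s\alpha_t\le(2sm_0)^s\,4^{-\ell}.
\]
Choose the least $\ell$ with $4^\ell\ge30(2sm_0)^s$. The two probabilities then sum to at most $1/10$, and $r$ depends only on $s$. Thus $R_t$ is the required evidence.
\end{proof}

One can take $d=O(b)$, which gives $m_0=2^{O(b)}$ and $r(s)=2^{O(sb)}$.

\section{Finite Lifting for Link Prediction}

\subsection{Proof of Theorem~\ref{thm:lift}}

(i) Define $\hat\theta(x)=\theta(x)$ if $|S(x)|\le2s$. Otherwise, let $\hat\theta(x)=1$ exactly when $\hat\theta$ equals $1$ on more than half of the graphs obtained by deleting one third party. This defines a rule. Suppose $f$ has seed $\theta$ and $\wid(f,x)\le s$. When $|T|\ge2s+1$, more than half of the members of $T$ are not pivotal. Induction on $|T|$ therefore gives
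\begin{equation}\label{eq:maj}
\hat\theta(x[T])=f(x[T])\qquad\text{for all }T\subseteq S(x).
\end{equation}
So $(\hat\theta)_{\theta\in\Theta}$ is a decoder.

The second decoder follows the shifting algorithm of~\cite{gnstw}. List the third parties as $v_1,\dots,v_N$. We define $g_t(K)$ for $K\subseteq\{v_{t+1},\dots,v_N\}$ with $|K|\le2s$, starting from $g_0(K)=\theta(x[K])$. If $|K|<2s$, put $g_t(K)=g_{t-1}(K\cup\{v_t\})$. If $|K|=2s$, let $g_t(K)$ be the majority of the $2s+1$ values $g_{t-1}((K\cup\{v_t\})\setminus\{v\})$ over $v\in K\cup\{v_t\}$. For $f$ as above, induction on $t$ gives $g_t(K)=f(x[K\cup\{v_1,\dots,v_t\}])$. The decoder outputs $g_N(\emptyset)$. There are $O(n^{2s+1})$ entries, each using at most $2s+1$ lookups.

(ii) Let $\theta(U)$ be the seed of $f_U$, and let $w$ be its law. Since $U$ and $Z$ are independent, $\langle w,\Gamma(x)\rangle=\E\,\gamma_{\theta(U)}(x\otimes Z)$. The variable in this expectation equals $f_U(x\otimes Z)$ except on an event of probability at most $\delta_s(x)$. \qed

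\subsection{Proof of Theorem~\ref{thm:learn}}

(i) Take $w$ from Theorem~\ref{thm:lift} and put $p_w=\langle w,\Gamma(\cdot)\rangle$. The entries of $\ell_m=2(\hat p_m(x_m)-Y_m)\Gamma(x_m)$ lie in an interval of length $2$. By convexity and \eqref{eq:hedge},
\[
\sum_{m=1}^M\Big[(\hat p_m(x_m)-Y_m)^2-(p_w(x_m)-Y_m)^2\Big]\le\sum_{m=1}^M\langle w_m-w,\ell_m\rangle\le\sqrt{2MD}.
\]
Given the past and $x_m$, the mean of $Y_m$ is $p(x_m)$. The $m$th term on the left therefore has expectation
\[
\E(\hat p_m(x_m)-p(x_m))^2-\E(p_w(x_m)-p(x_m))^2 .
\]
The predictor $\hat p_m$ is fixed before the pair is drawn, so the first of these expectations equals $\operatorname{err}_m$ in \eqref{eq:err}. The second is at most $\E\delta_s(x_m)^2$. Divide by $M$.

(ii) Use the halving algorithm~\cite{cbl}: predict the majority of $\gamma_\theta(x_m)$ over the seeds consistent with all earlier outcomes. The true seed is never discarded. Each mistake discards at least half of the remaining seeds, and there are $2^D$ at the start. \qed

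\subsection{Proof of Theorem~\ref{thm:lower}}

Each construction has $N$ independent uniform bits $B_\ell$ and $N$ pairs $x_\ell$, and the policy is uniform on these pairs. The constructions share two properties. First, flipping $B_\ell$ changes $p(x_\ell)$ by at least $0.89$. Second, the outcome of any probe is either zero or one of the bits, selected by the pair and the noise without reference to the bits' values.

Tell the learner which bit each probe selected. After $N/2$ probes, at least half the bits are unseen, and they remain independent and uniform. Each unseen bit forces squared error at least $(0.89/2)^2$ on its pair. The average error is thus at least $0.89^2/8>1/12$, and some choice of the bits attains it.

(i) Let $h=\lfloor s/2\rfloor$. There are at least $\max\{2,2^{\binom h2}/h!\}$ non-isomorphic simple graphs on $h$ nodes. Take as many of them as possible, $F_1,\dots,F_L$, subject to $L(h+1)\le n$. Join a new node $c_a$ to all of $F_a$. Let $G$ be the disjoint union of these graphs, padded with isolated nodes.

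The rule outputs $1$ exactly when, for some $a\ne a'$ with $B_{aa'}=1$, the neighborhoods of $i$ and $j$ contain induced copies of $F_a$ and $F_{a'}$, respectively. A deletion cannot turn the output from $0$ to $1$, and an output of $1$ has a witness with at most $2h\le s$ third parties. So the width is at most $s$. Every neighborhood in $G$ has at most $h$ nodes, so each probe selects at most one bit. Finally $p(G,c_a,c_{a'})=B_{aa'}$, and $N=L(L-1)$ has the stated size.

(ii) We first find a graph $G$ in which every isomorphism between induced subgraphs with at least $0.99n$ nodes is an identity map. Take $G$ uniformly at random. There are at most $2^{0.09n}n^{2t}$ partial injections $\sigma$ whose domain is this large and which move exactly $t\ge1$ nodes. Each moves at least $t(0.99n-2)/2$ unordered pairs. The conditions that $\sigma$ preserve adjacency on these pairs form disjoint paths and cycles of length at least two, so at least half of them are independent. They all hold with probability at most $2^{-t(0.99n-2)/4}$. The union bound over $t$ tends to zero, so $G$ exists for large $n$.

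Take one bit for each ordered pair of distinct nodes of $G$. For any rooted graph $x$ with roots $i,j$, consider the isomorphisms $\sigma$ from some $x[T]$ onto an induced subgraph of $G$ such that $B_{\sigma(i)\sigma(j)}=1$. Define
\[
F(x)=\max_\sigma\,\max\{0,\ 100\,|\operatorname{dom}\sigma|/n-99\},
\]
with $F(x)=0$ if there is no such $\sigma$. Let $U$ be uniform on $[0,1]$ and let $f_U(x)=1$ exactly when $U<F(x)$. Each $f_u$ is a rule, and $p(G,i,j)=B_{ij}$ by the choice of $G$.

Deleting a third party never increases $F$. It can decrease $F$ only if the node lies in the domain of a fixed maximizer, and then by at most $100/n$. That domain has at most $n$ nodes. The probability that a node is pivotal equals the decrease, so the expected number of pivotal nodes is at most $100$.

(iii) Let $G$ consist of stars with $100^\ell$ leaves, for $1\le\ell\le N$, and at least one isolated node. This allows $N\ge c\log n$. Let $x_\ell$ pair the center of the $\ell$th star with an isolated node. The mechanism finds the smallest of the uniform variables at third parties adjacent to $i$. It outputs $B_\ell$ if this value lies in $(10^{-2\ell-1},10^{-2\ell+1}]$, and zero if there is no such $\ell$ or no such third party. Only the node attaining the minimum can be pivotal. At $x_\ell$, the minimum lies in the $\ell$th interval with probability at least $1-1/10-e^{-10}>0.89$. \qed

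\section{Graph Embeddings for Causal Link Prediction}

\subsection{Proof of Theorem~\ref{thm:wl}}

Put $r=r(s)$ and fix a seed $\theta$. For $u,v\in V^r$, let $T(u,v)$ be the set of third parties that appear in either tuple. Consider the zero-sum game in which one player chooses $u$ to minimize, and the other chooses $v$ to maximize,
\[
A(u,v)=\hat\theta\big(x[T(u,v)]\big).
\]
Since $\hat\theta$ is a rule, $A(u,v)$ is a function of the initial color of $(u,v)\in V^k$.

Suppose $f$ has seed $\theta$ and $\wid(f,x)\le s$. By \eqref{eq:maj}, $A(u,v)=f(x[T(u,v)])$. Every set of at most $r$ third parties can be played, by padding the tuple with $i$. If $f(x)=1$, the maximizer can play the random evidence of Theorem~\ref{thm:char}, so the value of the game is at least $9/10$. If $f(x)=0$, the minimizer can do so, and the value is at most $1/10$.

We approximate the value as in~\cite{fs}. For $\tau=\lceil8r\ln n\rceil$ steps, both players run exponential weights against each other's current mixed strategy, with losses $A$ and $1-A$. By \eqref{eq:hedge}, each has average regret at most $\sqrt{r\ln n/(2\tau)}\le1/4$. The average expected payoff is therefore within $1/4$ of the value. Let $\gamma_\theta(x)=1$ exactly when this average exceeds $1/2$. By the previous paragraph, $(\gamma_\theta)$ is a decoder.

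Regard every quantity in this computation as a function on $V^k$, constant in the coordinates it does not use. Say that such a function is \emph{known at round $t$} if it is a function of the round $t$ color, the same function for all rooted graphs with $n$ nodes. Pointwise operations preserve this property. If a function is known at round $t$, its sum over one coordinate is known at round $t+1$, by the definition of refinement.

In each step, the players compute their losses by summing over $r$ coordinates, and normalize their weights by summing over $r$ coordinates. The final payoff requires $2r$ more sums. So $\gamma_\theta(x)$ is known at round $t=2r(\tau+1)=O(k^2\log n)$. It is constant on $V^k$, and hence a function of $\chi_{k,t}(x)$.

Finally, suppose $\chi_{k,t}(x)=\chi_{k,t}(x')$. Outside an event of probability at most $\delta_s(x)+\delta_s(x')$, the rule $f_U$ has width at most $s$ at both. Then $f_U(x)=\gamma_{\theta(U)}(x)=\gamma_{\theta(U)}(x')=f_U(x')$. \qed

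\section{Limitations and Possible Extensions}

Our bounds are independent of the graph but grow quickly with $s$. The growth in the number of probes is unavoidable by Theorem~\ref{thm:lower}(i). The learner also maintains $2^D$ weights, so it is not a practical algorithm as it stands. For the embedding order, we have a linear lower bound and a doubly exponential upper bound in $s\log s$.

Bounded width is sufficient for learning, but individual families of mechanisms can be learnable without it. For example, the sharp comparison ``$i$ has more neighbors than $j$'' has unbounded width. Our treatment of interference requires that probes affect one another through the observed graph, and that the mechanism stay fixed during the experiment.

Two questions remain open. We do not know whether polylogarithmically many probes suffice when the noise at individual nodes is unrestricted. We also do not know whether the depth in Theorem~\ref{thm:wl} can be made constant, or whether every rule of bounded width is first-order definable.

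\end{document}
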